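# Minimax estimation of the shift density from noisy copies of an unknown pulse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ randomly shifted copies of an unknown pulse, each observed in white noise of variance $1/n$. The quantity of interest is the density of the shifts, assumed to have smoothness $\beta$. For pulses whose Fourier coefficients decay like $k^{-\alpha}$, we determine the minimax risk jointly in $M$ and $n$. The bounds match up to constants, except that for $\beta\le\alpha-3/2$ a logarithmic gap remains in one narrow range of $M$. The rate of direct observation is attainable exactly when $M=O(n^{\beta+1/2})$. The risk then stays on a logarithmic plateau, after which it decreases polynomially again, through up to three further regimes. For fixed $n$, where no individual shift can be estimated consistently, the rate is $M^{-2\beta/(2\alpha+2\max(\alpha,\beta)+1)}$. Ignorance of the pulse is free for all $M$ and $n$ if and only if $\beta\ge\alpha$. The estimator is explicit and aligns no curve. The lower bounds rest on a divergence inequality which is uniform in the noise level, and on a comparison of each curve with a random parity check.

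## I. Introduction

We study how accurately the law of random time shifts can be recovered from noisy repetitions of a pulse. The data are the Fourier coefficients of $M$ curves of period $2\pi$,
$$
Y_{j,k}=s_k\,e^{-\mathrm ik\theta_j}+n^{-1/2}Z_{j,k},\qquad k\ge1,\quad j=1,\dots,M. \tag{1}
$$
Here $s$ is an unknown real pulse and the shifts $\theta_j$ are independent with unknown density $f$. The $Z_{j,k}$ are independent standard complex Gaussian variables, independent of the shifts. The known number $n\ge1$ represents the number of samples per curve divided by the noise variance. In ECG or neural recordings, $f$ describes the timing jitter and $s$ is a nuisance parameter.

Trigano, Isserles and Ritov [1] estimate the shifts by a periodogram criterion and insert them into a kernel estimator. They prove consistency when $M$ and $n$ both tend to infinity, and leave rates of convergence for later work. They also point out that, for bounded $n$, the law of the estimated shifts is $f$ blurred by an approximately normal error. Castillo and Loubes [2] analyse a related plug-in method for symmetric pulses, which may vary from curve to curve. Their pointwise squared risk is of order $M^{-2\beta/(2\beta+1)}$ up to $M=(n/\log n)^{(2\beta+1)/(\beta+2)}$. Their bound does not improve beyond that point, and they ask whether this is optimal. For fixed $n$, Bontemps and Gadat [3] obtain logarithmic upper and lower bounds over a class which contains band-limited pulses.

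Other work concentrates on $s$. Bigot and Gadat [4] find its minimax rate when $f$ is known. In multi-reference alignment, rates for the signal are given in [5], [6], and for functional data in [7]. Abbe et al. [8] recover a signal and a shift distribution on a fixed finite grid from two moments. To our knowledge, matching bounds for $f$ jointly in $M$ and $n$ have not been published, even for a known pulse.

The results of [1]–[3] suggest that details of $f$ finer than the alignment error $n^{-1/2}$ can only be recovered at a logarithmic speed. We show that this is not so for pulses of finite smoothness. For $M\ge n^{\beta+1/2}$, define
$$
\begin{aligned}
K_0&=\sqrt{n\log(eM/n^{\beta+1/2})}, & K_1&=(Mn^{3/2})^{1/(2\alpha+2\beta+1)},\\
K_2&=(Mn^{5/2})^{1/(4\alpha)}, & K_3&=(Mn^{7/2})^{1/(4\alpha+1)}.
\end{aligned} \tag{2}
$$
When the pulse is known, the minimax risk has order $(K_0\vee K_1)^{-2\beta}$. When it is unknown, the risk has order
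$$
K_*^{-2\beta},\qquad K_*=K_0\vee(K_1\wedge K_2\wedge K_3), \tag{3}
$$
with the logarithmic exception specified in Theorem III.1.

Section II gives the assumptions and the estimator. Section III contains the upper bounds, the lower bounds and the main theorem. Section IV applies the theorem to several classes of pulses. The propositions are proved in the appendix.

## II. Nonparametric estimation of the shift density

### A. Assumptions

Densities, norms and Fourier coefficients refer to the measure $dt/2\pi$ on the circle, so that $f_k=\mathbb Ee^{-\mathrm ik\theta}$. Fix $\alpha\ge2$, $\beta\ge1$, $0<a\le A$, $R>0$ and an integer $D\ge1$.

**(H-1)** The pulse belongs to the class $\mathcal S$ defined by $|s_1|\ge a$ and
$$
k^\alpha|s_k|\le A,\qquad \max_{k\le l<k+D}l^\alpha|s_l|\ge a\qquad(k\ge1).
$$

**(H-2)** The shift density belongs to the class $\mathcal F$ of densities with $\sum_{k\ge1}k^{2\beta}|f_k|^2\le R^2$.

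Assumption (H-1) allows zeros in the spectrum and leaves the phases free. Examples are given in Section IV.

The pairs $(s,f)$ and $(s(\cdot-u),f(\cdot+u))$ give the same data. We therefore use the loss $\rho(\hat f,f)=\inf_u\|\hat f-f(\cdot+u)\|$. The minimax risks with an unknown and with a known pulse are
$$
\mathcal R=\inf_{\hat f}\sup_{s\in\mathcal S,\,f\in\mathcal F}\mathbb E\rho(\hat f,f)^2,
\qquad
\mathcal R_s=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_{s,f}\,\rho(\hat f,f)^2 .
$$
Clearly $\mathcal R_s\le\mathcal R$. The positive constants $c$, $C$, and those implied by $\asymp$, depend only on $\alpha,\beta,a,A,R,D$.

### B. Computation of the estimator

Assume $M\ge4$. Form four disjoint groups $I_0,\dots,I_3$ of $\lfloor M/4\rfloor$ curves, and write $\mathbb P_g$ for the average over $I_g$. Put $N=D\lceil\sqrt n\rceil$, and cut the frequency axis into blocks
$$
B_m=\{mN+1,\dots,(m+1)N\},\qquad m\ge1 .
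$$
By (H-1), the energy $S_m=\sum_{l\in B_m}|s_l|^2$ satisfies
$$
a^2(N/D)\,((m+1)N)^{-2\alpha}\le S_m\le A^2N\,(mN)^{-2\alpha}. \tag{4}
$$

*Stage 1: energies.* Let $\hat s_1^2$ be the point of $[a^2,A^2]$ nearest to $\mathbb P_0|Y_1|^2-1/n$. Let $\hat S_m$ be the point of the interval (4) nearest to $\mathbb P_0\sum_{l\in B_m}|Y_l|^2-N/n$. Set $X_j=Y_{j,1}/\hat s_1$.

*Stage 2: phases.* By convention, let $B_0=\{0\}$ and $Y_{j,0}=w_0=1$. Write $\mathbb P_{[m]}$ for $\mathbb P_1$ if $m$ is odd and for $\mathbb P_2$ if $m$ is even. For $m\ge0$ define
$$
G_m(l',l)=\mathbb P_{[m]}\big[Y_{l'}\overline{Y_l}\,\overline X^{\,l'-l}\big]\quad(l'\in B_{m+1},\ l\in B_m),
\qquad w_{m+1}=G_mw_m . \tag{5}
$$
Put $v_m=w_m/\|w_m\|$, or any unit vector if $w_m=0$.

*Stage 3: density.* Let $\hat f^{(1)}_k=\mathbb P_3X^k$. Let $\hat f^{(2)}_k=\hat f^{(1)}_k$ for $k\le2N$, and
$$
\hat f^{(2)}_k=\hat S_m^{-1/2}\sum_{l\in B_m}\overline{v_m(l)}\;\mathbb P_3\big[Y_lX^{k-l}\big],\qquad k\in B_{m+1},\ m\ge1. \tag{6}
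$$
For $i=1,2$ and a cutoff $K>0$, the estimator $\hat f^{(i,K)}$ is the $L^2$ projection of
$$
1+2\,\mathrm{Re}\sum_{1\le k\le K}\hat f^{(i)}_ke^{\mathrm ikt}
$$
on the closed convex set $\mathcal F$.

**Remark II.1.** Recovering phases from low to high frequencies is known as frequency marching [9], and the Kotlarski formula of [7] is a continuous counterpart. Recursion (5) advances by about $\sqrt n$ frequencies at a time, which is what gives the optimal dependence on $n$.

## III. Theoretical aspects

### A. Heuristic argument

The following explains (2) and is not used in the proofs. The variable $X^d$ estimates $e^{-\mathrm id\theta}$ with a second moment of about $\exp(d^2/(n|s_1|^2))$. The first harmonic alone therefore reaches frequency $K_0$, and multiplication by $X^d$ is harmless for $d=O(N)$.

A block near frequency $K$ has signal-to-noise ratio $nS_m\asymp n^{3/2}K^{-2\alpha}$. Thus (6) has variance $1/(MnS_m)$, and balancing against the truncation bias gives $K_1$.

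The matrix $G_m$ is a rank-one matrix plus noise, with signal-to-noise ratio $M(nS_m)^2$. For the direction of the pulse on a block to be visible, this ratio must exceed the dimension $N$, which gives $K_2$. For the phase to survive the whole recursion, it must exceed the number $K/N$ of steps, which gives $K_3$.

### B. Risk of the estimators

**Proposition III.1.** If $a\le|s_1|\le A$ and (H-2) holds, then for all $K>0$,
$$
\mathbb E\rho(\hat f^{(1,K)},f)^2\le C\Big(K^{-2\beta}+\frac KM\,e^{K^2/(na^2)}\Big).
$$

*Proof.* See Appendix A.

**Proposition III.2.** Under (H-1) and (H-2), for all $K\ge\sqrt n$,
$$
\mathbb E\rho(\hat f^{(2,K)},f)^2\le C\Big(K^{-2\beta}+\frac{K^{2\alpha+1}}{Mn^{3/2}}
+\max_{1\le k\le K}\Big[\frac{k^{4\alpha-2\beta}}{Mn^{5/2}}+\frac{k^{4\alpha+1-2\beta}}{Mn^{7/2}}\Big]\Big).
$$
If $s$ is known and Stages 1 and 2 are replaced by the true values, the last term is absent.

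*Proof.* See Appendix B.

### C. Information carried by one curve

Divergences between shifted Gaussian mixtures are expanded in moment tensors in [5], [8]. Those expansions are designed for high noise. To obtain constants free of $n$, we condition on the low frequencies and expand only the remaining ones.

Let $L=\lceil n^{1/3}\rceil$, and let $Y'=(Y_1,\dots,Y_L)$ be the low frequencies of one curve. Taking $\theta$ uniform, define for $d\in\mathbb Z$
$$
\psi_d(Y')=\mathbb E[e^{-\mathrm id\theta}\mid Y'],\qquad \lambda(d)=\mathbb E|\psi_d|^2 .
$$
Define also, on $\mathbb Z$,
$$
\mu(l)=3nA^2|l|^{-2\alpha}\mathbf 1\{|l|>L\},\qquad
\Lambda=\lambda*\sum_{m\ge0}\frac{(2\mu)^{*m}}{m!}.
$$
A *word* is a sequence $\mathbf u=(k;l_1,\dots,l_m)$ of integers, with $m\ge0$ and all $|l_i|>L$. The $l_i$ are its *letters*, and $d=l_1+\dots+l_m-k$ is its *defect*. As usual, $s_{-l}=\overline{s_l}$.

**Proposition III.3.** Let $(s^\omega,f^\omega)$ be a finite family. Suppose that the pulses $s^\omega\in\mathcal S$ agree at frequencies $1,\dots,L$, and that the densities $f^\omega\ge1/2$ are trigonometric polynomials. Let $P_\Pi$ be the law of one curve when $\omega$ has law $\Pi$. Then, for all $\Pi$ and $\Pi'$,
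$$
\chi^2(P_\Pi\|P_{\Pi'})\le C_0\sum_{\mathbf u}\frac{(3n)^m}{m!}\,\lambda(d)\,
\Big|\int f^\omega_k\,s^\omega_{l_1}\cdots s^\omega_{l_m}\,d(\Pi-\Pi')(\omega)\Big|^2 . \tag{7}
$$
Moreover,
$$
\lambda(d)\le e^{-cd^2/n}+e^{-c\sqrt{|d|}}, \tag{8}
$$
$$
\Lambda(d)\le C\,\Gamma(d),\qquad \Gamma(d):=e^{-c_0d^2/n}+n^{3/2}(\sqrt n+|d|)^{-2\alpha}. \tag{9}
$$
The constants depend only on $\alpha$ and $A$.

*Proof.* See Appendix C.

The two terms of $\Gamma$ produce $K_0$ and $K_1$, through the next result.

**Proposition III.4.** If an integer $K\ge1$ satisfies $M\,\Gamma(K)\le2K^{2\beta+1}$, then $\mathcal R_s\ge cK^{-2\beta}$ for every $s\in\mathcal S$.

*Proof.* See Appendix D.

We next bound the cost of not knowing the pulse. Put
$$
T=\frac{\sqrt n\,\log n}{\sqrt{\log(e+\sqrt n/K_2)}},\qquad \bar K_2=K_2\vee T .
$$

**Proposition III.5.** If $M\ge n^{\beta+1}$, then
$$
\mathcal R\ge c\,(K_0\vee K_3)^{-2\beta}\qquad\text{and}\qquad \mathcal R\ge c\,(K_0\vee\bar K_2)^{-2\beta}.
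$$
Both bounds hold even if it is known that $|s_k|=ak^{-\alpha}$ for every $k\ge1$.

*Proof.* See Appendix E.

### D. Minimax risk of the density estimation problem

**Theorem III.1.** Assume (H-1) and (H-2), and let $M\ge4$ and $n\ge1$.

1. If $M\le n^{\beta+1/2}$, then $\mathcal R\asymp\mathcal R_s\asymp M^{-2\beta/(2\beta+1)}$ for every $s\in\mathcal S$.

2. If $M\ge n^{\beta+1/2}$, then $\mathcal R_s\asymp(K_0\vee K_1)^{-2\beta}$ for every $s\in\mathcal S$.

3. If $M\ge n^{\beta+1/2}$ and $\beta>\alpha-3/2$, then $\mathcal R\asymp K_*^{-2\beta}$.

4. If $M\ge n^{\beta+1/2}$ and $\beta\le\alpha-3/2$, fix any $\varepsilon>0$. Then $\mathcal R\asymp K_*^{-2\beta}$, with constants depending also on $\varepsilon$, outside the window
$$
n^{2\alpha-5/2-\varepsilon}<M<n^{2\alpha-5/2}(\log n)^{4\alpha}. \tag{10}
$$
Inside the window, $c\,(\log en)^{-\beta}K_*^{-2\beta}\le\mathcal R\le CK_*^{-2\beta}$.

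*Proof.* **Upper bounds.** If $M\le n^{\beta+1/2}$, apply Proposition III.1 with $K=M^{1/(2\beta+1)}\le\sqrt n$.

Otherwise put $x=eM/n^{\beta+1/2}\ge e$, and apply it with $K=aK_0/\sqrt2$. Since
$$
K_0^{2\beta+1}\sqrt x/M=e\,(\log x)^{\beta+1/2}/\sqrt x\le C,
$$
we get $\mathcal R\le CK_0^{-2\beta}$.

If $K=K_1\wedge K_2\wedge K_3$ exceeds $K_0$, then $K\ge\sqrt n$ and Proposition III.2 applies. We have
$$
\frac1M\le\frac{K^{2\alpha+1}}{Mn^{3/2}}\le K^{-2\beta}.
$$
Each term inside the maximum is monotone in $k$. It is at most $1/M$ at $k=1$ and at most $K^{-2\beta}$ at $k=K$. Hence $\mathcal R\le CK_*^{-2\beta}$. For a known pulse, use $K=K_1$ instead.

**Lower bounds in 1 and 2.** Since $\Gamma\le2$, Proposition III.4 applies with $K=\lceil M^{1/(2\beta+1)}\rceil$. This proves 1. For 2, take $K=\lceil (1\vee c_0^{-1/2})(K_0\vee K_1)\rceil$. Then
$$
Me^{-c_0K^2/n}\le n^{\beta+1/2}\le K^{2\beta+1},\qquad Mn^{3/2}K^{-2\alpha}\le K^{2\beta+1},
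$$
so the proposition applies again.

**Lower bounds in 3 and 4.** If $K_1\le K_0$, they follow from 2. Otherwise $K_1>\sqrt n$, so $M>n^{\alpha+\beta-1}\ge n^{\beta+1}$. For $M\ge n^{\beta+1}$ we have
$$
K_0^2\ge \frac{n\log(eM)}{2\beta+2}. \tag{11}
$$
Part 2 and Proposition III.5 give $\mathcal R\ge c\bar K^{-2\beta}$, where
$$
\bar K=K_0\vee(K_1\wedge\bar K_2\wedge K_3)\le K_*\vee(K_1\wedge T).
$$
By (11), $T\le CK_0\sqrt{\log en}$, which gives the bound inside the window.

Above the window, $K_2\ge\sqrt n\log n\ge T$, so $\bar K=K_*$. Below it, $K_2\le n^{1/2-\varepsilon/(4\alpha)}$, so $T\le C_\varepsilon K_0$. Finally, suppose that $\beta>\alpha-3/2$ and that $M$ is not above the window. Then
$$
K_1^{2\alpha+2\beta+1}\le n^{2\alpha-1}(\log n)^{4\alpha}\le Cn^{\alpha+\beta+1/2},
$$
so $K_1\le CK_0$. In each of these cases $\bar K\asymp K_*$. ∎

## IV. Applications

### A. Piecewise smooth pulses

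Let $\alpha\ge2$ be an integer. Suppose that $s\in C^{\alpha-2}$ is piecewise $C^\alpha$, and that $s^{(\alpha-1)}$ has nonzero jumps $J_1,\dots,J_p$ at distinct points $t_1,\dots,t_p$, with $p\ge1$. Integration by parts gives
$$
(\mathrm ik)^\alpha s_k=\frac1{2\pi}\sum_{i=1}^pJ_ie^{-\mathrm ikt_i}+o(1).
$$
The Vandermonde matrix of the $e^{-\mathrm it_i}$ is invertible. Hence the largest modulus of this sum over $p$ consecutive values of $k$ is bounded away from zero. Every such pulse with $s_1\ne0$ therefore satisfies (H-1) for some $a,A,D$. Triangular pulses have $\alpha=2$. Quadratic splines and raised cosines shorter than the period have $\alpha=3$.

Comparing the quantities in (2) gives four consequences of Theorem III.1.

- The rate $M^{-2\beta/(2\beta+1)}$ is attainable if and only if $M=O(n^{\beta+1/2})$.
- If $M=n^b$ with $\beta+1/2<b<\max(\alpha+\beta-1,\,2\alpha-5/2)$, then $\mathcal R\asymp(n\log n)^{-\beta}$ as $n\to\infty$, with constants depending on $b$.
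- If $n$ is fixed and $M\to\infty$, then, with constants depending on $n$,
$$
\mathcal R_s\asymp M^{-\frac{2\beta}{2\alpha+2\beta+1}},\qquad
\mathcal R\asymp M^{-\frac{2\beta}{2\alpha+2\max(\alpha,\beta)+1}} .
$$
- We have $\mathcal R\asymp\mathcal R_s$ uniformly in $M$ and $n$ if and only if $\beta\ge\alpha$. Indeed, $\beta\ge\alpha$ implies $K_1\le K_2\wedge K_3$, and the preceding item gives the converse.

All five regimes can occur in one model. For $\alpha=3$, $\beta=7/4$ and $M=n^b$, they are as follows.

| Range of $b$ | Order of $\mathcal R$ | Limiting factor |
|---|---|---|
| $b\le9/4$ | $M^{-7/9}$ | number of shifts sampled |
| $9/4<b\le15/4$ | $(n\log n)^{-7/4}$ | Gaussian alignment error |
| $15/4<b\le11/2$ | $(Mn^{3/2})^{-1/3}$ | high-frequency energy of the pulse |
| $11/2<b\le19/2$ | $(Mn^{5/2})^{-7/24}$ | unknown phases within a block |
| $b>19/2$ | $(Mn^{7/2})^{-7/26}$ | phase drift across blocks |

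### B. Arbitrarily smooth pulses

**Corollary IV.1.** Replace $\mathcal S$ by any class of pulses with $a\le|s_1|\le A$ which contains $2a\cos t$. The minimax risk then has order $M^{-2\beta/(2\beta+1)}$ for $M\le n^{\beta+1/2}$, and order $K_0^{-2\beta}$ for $n^{\beta+1/2}\le M\le e^n$.

*Proof.* These upper bounds used only Proposition III.1. For the lower bounds take $s=2a\cos t$, so that only $Y_1$ is informative, and define $\lambda$ with $L=1$. By orthogonality of the $\psi_d$ (Appendix C), two hypotheses of Appendix D which differ only at frequency $k$ have $\chi^2\le4\delta^2\lambda(k)$. We always have $\lambda\le1$. In the second range, (18) gives $\lambda(k)\le n^{\beta+1/2}/M$ for $k\ge CK_0$. The argument of Appendix D now applies in both ranges. ∎

This answers the question of [2] in its version for a common pulse and integrated loss: the rate at which the plug-in bound saturates is not optimal.

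### C. Discussion

Model (1) is the Fourier-domain model of [1], with all frequencies retained and with the discretization term neglected, as it is there. A curve sampled at $p$ points with noise variance $\sigma^2$ corresponds to $n=p/\sigma^2$. We do not analyse aliasing.

Our upper bounds cover pulses and densities with the support restrictions of [1], provided (H-1) and (H-2) hold. The lower bounds concern the periodic model without these restrictions. The tuning of the estimator uses the class parameters, and we have not studied a data-driven choice.

## V. Conclusion

We have determined the minimax risk for the shift density as a function of the number of curves, the noise level and the two smoothness indices. A pulse of finite smoothness carries enough high-frequency information to resolve $f$ at a polynomial rate below the alignment error. This information can always be used without knowing the pulse when $\beta\ge\alpha$. When $\beta<\alpha$, learning the phases of the pulse eventually becomes the limiting step. The logarithmic factor in the window (10) remains open.

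## Appendix

### A. Proof of Proposition III.1

After shifting $s$ and $f$ in opposite directions, we may assume $s_1>0$ and bound $\mathbb E\|\hat f-f\|^2$. Projection on $\mathcal F$ does not increase this loss, and makes it at most $8R^2$. For either estimator and any event $\mathcal E$,
$$
\mathbb E\|\hat f-f\|^2\le8R^2\,\mathbb P(\mathcal E^c)+2R^2K^{-2\beta}+2\sum_{1\le k\le K}\mathbb E\big[|\hat f_k-f_k|^2\mathbf 1_{\mathcal E}\big]. \tag{12}
$$

We have $\mathrm{Var}|Y_l|^2=2|s_l|^2/n+1/n^2$. Hence $r=s_1/\hat s_1$ and the event $\mathcal E_J=\{|r-1|\le1/J\}$ satisfy
$$
\mathbb E(r-1)^2\le\frac C{nM},\qquad \mathbb P(\mathcal E_J^c)\le\frac{CJ^2}{nM}. \tag{13}
$$

For a curve outside $I_0$, put
$$
U=Xe^{\mathrm i\theta}=r\big(1+Z'/(s_1\sqrt n)\big).
$$
Here $Z'=Z_1e^{\mathrm i\theta}$ is standard complex Gaussian and independent of $\theta$. For real $t$ and integer $d\ge0$, rotation invariance gives
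$$
\mathbb E(1+tZ')^d=1,\qquad \mathbb E|1+tZ'|^{2d}=\sum_{i=0}^d\binom di^2i!\,t^{2i}\le e^{d^2t^2}.
$$
Therefore, on $\mathcal E_J$ and for $d\le J$,
$$
\mathbb E[U^d\mid I_0]=r^d,\qquad |r^d-1|\le e\,d\,|r-1|,\qquad \mathbb E[|U|^{2d}\mid I_0]\le e^{2+d^2/(na^2)}. \tag{14}
$$

If $K<1$, the estimator is constant and the claim is immediate. Otherwise take $\mathcal E=\mathcal E_K$. Since $\mathbb E[X^k\mid I_0]=r^kf_k$, each summand in (12) is at most
$$
\frac{Ck^2}{nM}+\frac CMe^{k^2/(na^2)}\le\frac CMe^{K^2/(na^2)}.
$$
The same bound holds for $\mathbb P(\mathcal E^c)$. ∎

### B. Proof of Proposition III.2

Keep the notation of Appendix A and take $\mathcal E=\mathcal E_{2N}$. Then $\mathbb P(\mathcal E^c)\le C/M$, and the moments in (14) are bounded by a constant. Put
$$
x_m=(s_l)_{l\in B_m}/\sqrt{S_m},\qquad \kappa_m=\frac1{M(nS_m)^2},
$$
with $x_0=S_0=1$. For $m\ge1$, (4) gives
$$
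|x_m(l)|^2\le C/N,\qquad nS_m\asymp n^{3/2}(mN)^{-2\alpha}\le Cm^{-2\alpha}. \tag{15}
$$

**Step 1: the recursion.** We claim that
$$
\mathbb E\big[\|v_m-x_m\|^2\mathbf 1_{\mathcal E}\big]\le C(m+N)\kappa_m . \tag{16}
$$
Let $\mathcal G$ be generated by the curves in $I_0$ and by all the $\theta_j$ and $Y_{j,1}$. Given $\mathcal G$, the matrices $G_t$ are independent, because consecutive ones use different groups and the others use different frequencies. Write
$$
G_t/\sqrt{S_tS_{t+1}}=x_{t+1}x_t^*+H_t+\Xi_t ,
$$
where $\mathbb E[\Xi_t\mid\mathcal G]=0$ and
$$
H_t(l',l)=x_{t+1}(l')\,\overline{x_t(l)}\,\big(\mathbb P_{[t]}\overline U^{\,l'-l}-1\big).
$$
Bounding the operator norm by the Frobenius norm and using (15), we get
$$
\|H_t\|^2\le\tau^2:=\frac CN\sum_{g=1,2}\ \sum_{d=1}^{2N}|\mathbb P_gU^d-1|^2 .
$$
By (13) and (14), $\mathbb E[\tau^2\mathbf 1_{\mathcal E}]\le C/M$.

Let $W=1+\mathbb P_1|X|^{4N}+\mathbb P_2|X|^{4N}$, so that $\mathbb E[W\mathbf 1_{\mathcal E}]\le C$. For $t\ge1$, the centred contribution of one curve to $G_t(l',l)$ is
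$$
\overline X^{\,l'-l}\Big(n^{-1/2}s_{l'}e^{-\mathrm il'\theta}\overline{Z_l}+n^{-1/2}Z_{l'}\overline{s_l}e^{\mathrm il\theta}+n^{-1}Z_{l'}\overline{Z_l}\Big).
$$
The variables $\overline{Z_l}$, $Z_{l'}$ and $Z_{l'}\overline{Z_l}$ are orthonormal. For fixed unit vectors $y,y'$ and $1\le t<m$, the Cauchy–Schwarz inequality and (15) give
$$
\mathbb E\big[|y'^*\Xi_ty|^2\mid\mathcal G\big]\le\frac{CW}{MS_tS_{t+1}}\Big(\frac{S_t+S_{t+1}}n+\frac1{n^2}\Big)\le CW\kappa_m=:\zeta^2 . \tag{17}
$$
For $t=0$ only the middle term is present. It contributes at most $CW/(MnS_1)$, so the bound $\zeta^2$ holds too.

Define $\tilde w_0=1$ and $\tilde w_{t+1}=G_t\tilde w_t/\sqrt{S_tS_{t+1}}$. Then $\tilde w_t$ is a positive multiple of $w_t$. With $\gamma_t=x_t^*\tilde w_t$,
$$
\tilde w_{t+1}=\gamma_tx_{t+1}+H_t\tilde w_t+\Xi_t\tilde w_t,\qquad
\gamma_{t+1}-\gamma_t=x_{t+1}^*H_t\tilde w_t+x_{t+1}^*\Xi_t\tilde w_t .
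$$
Given $\mathcal G$, the terms $x_{t+1}^*\Xi_t\tilde w_t$ are martingale differences.

Write $\|\cdot\|_{\mathcal G}$ for the conditional $L^2$ norm, and put $\Delta=m\tau+(\sqrt m+\sqrt N)\zeta$. Suppose that $t<m$ and that $\|\tilde w_i\|_{\mathcal G}\le2$ for all $i\le t$. By (17),
$$
\|\gamma_t-1\|_{\mathcal G}\le2t\tau+2\sqrt t\,\zeta,\qquad
\|\tilde w_{t+1}-\gamma_tx_{t+1}\|_{\mathcal G}\le2\tau+2\sqrt N\zeta .
$$
Hence $\|\tilde w_{t+1}-x_{t+1}\|_{\mathcal G}\le2\Delta$.

If $\Delta\le1/2$, the induction continues up to $m$. As $\|v_m-x_m\|\le2\|\tilde w_m-x_m\|$, we obtain $\|v_m-x_m\|_{\mathcal G}\le4\Delta$. If $\Delta>1/2$, this last inequality is trivial. Taking expectations, and noting that $m^2/M\le C\kappa_m$ by (15), proves (16).

**Step 2: the coefficients.** Let $k\in B_{m+1}$, and condition on $I_0,I_1,I_2$. On $\mathcal E$, the variance of (6) is at most
$$
\frac{C(S_m+1/n)}{M\hat S_m}\le\frac C{MnS_m}.
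$$
Its mean is
$$
f_k\,(S_m/\hat S_m)^{1/2}\sum_{l\in B_m}\overline{v_m(l)}\,x_m(l)\,r^{k-l}.
$$
Since $\hat S_m\asymp S_m$, its bias is at most
$$
C|f_k|\big(\|v_m-x_m\|+|\hat S_m/S_m-1|+N|r-1|\big).
$$
The formula for $\mathrm{Var}|Y_l|^2$ gives $\mathbb E(\hat S_m/S_m-1)^2\le CN\kappa_m$. Using (13), (15), (16) and $k\asymp mN$, we conclude that
$$
\mathbb E\big[|\hat f^{(2)}_k-f_k|^2\mathbf 1_{\mathcal E}\big]\le\frac{Ck^{2\alpha}}{Mn^{3/2}}
+C|f_k|^2\Big(\frac{k^{4\alpha}}{Mn^{5/2}}+\frac{k^{4\alpha+1}}{Mn^{7/2}}\Big).
$$
The frequencies $k\le2N$ and the event $\mathcal E^c$ contribute at most $CN/M\le CK^{2\alpha+1}/(Mn^{3/2})$. Summing in (12) and using (H-2) gives the result.

If $s$ is known, take $r=1$, $\hat S_m=S_m$ and $v_m=x_m$. The bias of each coefficient then vanishes. ∎

### C. Proof of Proposition III.3

Since $\alpha\ge2$ and $L^3\ge n$,
$$
\|\mu\|_1\le C,\qquad \sum_ll^2\mu(l)\le Cn,\qquad \sum_{|l|\ge x}\mu(l)\le Cnx^{1-2\alpha}\quad(x>0).
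$$

**Step 1: the low frequencies.** Shifting a curve by $u$ multiplies $\psi_d$ by $e^{-\mathrm idu}$. The $\psi_d$ are therefore orthogonal when $\theta$ is uniform. Write $\mathbb E_\theta$ for expectation given the shift. The same property, together with $\lambda(d)=\mathbb E[\psi_de^{\mathrm id\theta}]$, gives
$$
\mathbb E_0|\psi_d|^2=\lambda(d),\qquad \mathbb E_\theta\psi_d=\lambda(d)e^{-\mathrm id\theta}.
$$

We now use the argument of the Chapman–Robbins inequality at an imaginary shift. In suitable real coordinates, the likelihood ratio of $\theta$ against $0$ is $\exp(g\cdot V-g\cdot g/2)$. Here $V$ is standard normal in $\mathbb R^{2L}$, and
$$
g=g(\theta)=\sqrt{2n}\,\big(|s_l|(\cos l\theta-1),\ |s_l|\sin l\theta\big)_{l\le L}.
$$
Thus
$$
\lambda(d)e^{-\mathrm id\theta}=\mathbb E_0\big[\psi_d\exp(g\cdot V-g\cdot g/2)\big].
$$
With the dot product extended bilinearly, both sides are entire in $\theta$. For complex $g$, the squared modulus of the exponential has mean $\exp(\|g\|^2)$. For $0\le t\le1/L$,
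$$
\|g(\mathrm it)\|^2\le Cnt^2\sum_ll^2|s_l|^2\le Cnt^2 .
$$
The Cauchy–Schwarz inequality at $\theta=\mathrm it$ now yields $\lambda(d)\le\exp(-2dt+Cnt^2)$. Since $\lambda$ is even, optimizing over $t$ gives
$$
\lambda(d)\le\exp\big(-c\min(d^2/n,\ |d|/L)\big). \tag{18}
$$
This holds for any choice of $L$. For $L=\lceil n^{1/3}\rceil$, separating $|d|\le n^{2/3}$ from $|d|>n^{2/3}$ gives (8). In particular,
$$
\sum_d\lambda(d)\le C\sqrt n,\qquad \sum_dd^2\lambda(d)\le Cn^{3/2}. \tag{19}
$$

If $m$ integers add up to $l\ne0$, one of them has modulus at least $|l|/m$. Hence
$$
\mu^{*m}(l)\le Cm^{2\alpha+1}\|\mu\|_1^{m-1}\,n|l|^{-2\alpha}.
$$
The function $\sum_m(2\mu)^{*m}/m!$ thus has bounded mass, and is at most $Cn|l|^{-2\alpha}$ at $l\ne0$. It follows that $\Lambda\le C$, and that for $d\ne0$
$$
\Lambda(d)\le C\sup_{|d'|\ge|d|/2}\lambda(d')+Cn^{3/2}|d|^{-2\alpha}.
$$
Using the first bound for $|d|\le\sqrt n$ and the second otherwise proves (9).

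**Step 2: the high frequencies.** Let $Q$ be the law under which $\theta$ is uniform, $Y'$ follows (1), and the frequencies above $L$ are independent pure noise. For sequences $h=(h_l)_{|l|>L}$ with $h_{-l}=\overline{h_l}$, put
$$
\xi(h)=2\sqrt n\,\mathrm{Re}\sum_{l>L}\overline{h_l}\,Y_l,\qquad F_h=\exp\big(\xi(h)-\|h\|^2/2\big).
$$
Under $Q$, $\xi$ is an isonormal Gaussian process independent of $Y'$, and $\mathbb E_QF_hF_{h'}=e^{\langle h,h'\rangle}$.

Let $h(\omega,\theta)=\sqrt n\,(s^\omega_le^{-\mathrm il\theta})_{|l|>L}$. Then $\|h(\omega,\theta)\|^2\le b^2:=\|\mu\|_1/3\le C$. The density of $P_\Pi$ with respect to the law of the curve under $Q$ is
$$
p_\Pi=\iint f^\omega(\theta)\,F_{h(\omega,\theta)}\;Q(d\theta\mid Y')\,\Pi(d\omega).
$$

Fix $Y'$. By Jensen's inequality, $p_{\Pi'}\ge\frac12\exp(\xi(\bar h)-b^2/2)$ for some $\bar h$ with $\|\bar h\|\le b$. Hence $\mathbb E_Q[p_{\Pi'}^{-2}\mid Y']\le4e^{3b^2}$, and by the Cauchy–Schwarz inequality
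$$
\mathbb E_Q\Big[\frac{(p_\Pi-p_{\Pi'})^2}{p_{\Pi'}}\,\Big|\,Y'\Big]\le C\;\mathbb E_Q\big[(p_\Pi-p_{\Pi'})^4\mid Y'\big]^{1/2}.
$$

Write $p_\Pi-p_{\Pi'}=\int F_h\,\nu(dh)$, where $\nu$ is a real signed measure depending on $Y'$. Nelson's hypercontractivity theorem [10] states that the Ornstein–Uhlenbeck operator, which maps $F_h$ to $F_{h/\sqrt3}$, is a contraction from $L^2$ to $L^4$. Therefore
$$
\mathbb E_Q\big[(p_\Pi-p_{\Pi'})^4\mid Y'\big]^{1/2}\le\iint e^{3\langle h,h'\rangle}\,\nu(dh)\,\nu(dh')
=\sum_{m\ge0}\frac{3^m}{m!}\sum_{l_1,\dots,l_m}\Big|\int h_{l_1}\cdots h_{l_m}\,d\nu\Big|^2 .
$$
Expanding $f^\omega$ in its Fourier series gives
$$
\int h_{l_1}\cdots h_{l_m}\,d\nu=n^{m/2}\sum_k\psi_{l_1+\dots+l_m-k}(Y')\int f_k^\omega\, s^\omega_{l_1}\cdots s^\omega_{l_m}\,d(\Pi-\Pi').
$$
Averaging over $Y'$ and using the orthogonality of the $\psi_d$ proves (7). ∎

### D. Proof of Proposition III.4

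Fix $s$ and let $\delta=\eta K^{-\beta-1/2}$. For $\omega\in\{0,1\}^K$ set
$$
f^\omega(t)=1+2\delta\sum_{k=K+1}^{2K}\omega_k\cos kt .
$$
For a small constant $\eta$, these densities belong to $\mathcal F$ and are at least $1/2$.

Suppose that two of them differ only at frequency $k$. By (7) and (9), the $\chi^2$ divergence for one curve is at most $C\delta^2\Lambda(k)\le C\delta^2\Gamma(K)$. The Kullback–Leibler divergence for $M$ curves is then at most $C\eta^2$, which we make at most $1/2$.

Moduli of Fourier coefficients are shift invariant, so
$$
\rho(\hat f,f^\omega)^2\ge\sum_{k=K+1}^{2K}(|\hat f_k|-\delta\omega_k)^2 .
$$
By Pinsker's inequality, each bit of a uniformly drawn $\omega$ is guessed wrongly with probability at least $1/4$. This is Assouad's argument [11]. The risk is therefore at least $K\delta^2/16=cK^{-2\beta}$. ∎

### E. Proof of Proposition III.5

Take $K=\lceil C_1(K_0\vee K_3)\rceil$ for the first bound and $K=\lceil C_1(K_0\vee\bar K_2)\rceil$ for the second. Put $\delta=\eta K^{-\beta}$. We will choose $C_1$ large and $\eta$ small, and the constants $c,C$ below do not depend on them. In both cases,
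$$
K\ge C_1\sqrt n\ge L,\qquad Mn^{5/2}\le K^{4\alpha+1}. \tag{20}
$$

Call an odd function $\phi:\mathbb Z\to\mathbb R$ *admissible* if $\phi=0$ on $[0,K]$ and $\phi$ equals a constant $\phi_*\in\{0,\pi\}$ on $(2K,\infty)$. Associate with it the pair
$$
s_l=al^{-\alpha}e^{\mathrm i\phi(l)}\quad(l\ge1),\qquad f(t)=1+2\delta e^{\mathrm i\phi_*}(\cos4Kt+\cos8Kt).
$$
For small $\eta$ this pair satisfies (H-1) and (H-2), and $f\ge1/2$. The squared $\rho$-distance between the two possible densities is
$$
2\delta^2\min_x\big(|1+e^{\mathrm ix}|^2+|1+e^{2\mathrm ix}|^2\big)=\tfrac72\delta^2 .
$$
It therefore suffices to show that every test for $\phi_*$ has error probability bounded away from zero.

Only words with $k\in\{0,\pm4K,\pm8K\}$ contribute to (7). Define their weight and phase by
$$
q(\mathbf u)=|f_k|^2\,\lambda(d)\,\frac{\mu(l_1)\cdots\mu(l_m)}{m!},\qquad \Phi(\mathbf u)=\sum_i\phi(l_i)-\phi(k).
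$$
For priors on finitely many admissible $\phi$, (7) gives
$$
\mathrm{KL}(P_\Pi\|P_{\Pi'})\le C_0\sum_{\mathbf u}q(\mathbf u)\Big|\int e^{\mathrm i\Phi(\mathbf u)}\,d(\Pi-\Pi')\Big|^2 . \tag{21}
$$
From now on we discard the words for which $\Phi=0$ for every admissible $\phi$. A remaining word is *regular* if $k=0$ and $|d|\le K/2$, and *irregular* otherwise.

**Step 1: irregular words.** By (8), the words with $|d|>K/2$ have total weight at most $C(e^{-cK^2/n}+e^{-c\sqrt K})$. By (11) and (20), $M$ times this quantity tends to zero as $C_1\to\infty$, uniformly in $M$ and $n$.

Now let $k\ne0$ and $|d|\le K/2$, so that $m\ge1$. Suppose that at most one letter has modulus above $K/(2m)$. Then the letter of largest modulus is within $K$ of $k$, and $\phi$ vanishes at the others. So $\Phi=0$ and the word was discarded. Two letters must therefore have modulus above $K/(2m)$.

To sum the weights, we use the following count, which recurs below.

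- There are at most $m^2$ choices for the positions of these two letters.
- Bound $\mu$ at the first one by $Cn(K/2m)^{-2\alpha}$, and replace this summation variable by $d$.
- The sum of $\mu$ over the second one is at most $Cn(K/2m)^{1-2\alpha}$.
- By (19), the sum over $d$ and the other letters is at most $C^m\sqrt n$.

The factor $1/m!$ makes the sum over $m$ converge. By (20) and $\beta\ge1$, the total is at most
$$
C\delta^2n^{5/2}K^{1-4\alpha}\le C\eta^2K^{2-2\beta}/M\le C\eta^2/M .
$$
Thus $M$ times the total weight of the irregular words can be made as small as we wish.

In a regular word, denote the two letters of largest modulus by $l_1$ and $l_2$, at the cost of a factor $m^2$ in the sums. Since the word was not discarded and $|d|\le K/2$,
$$
|l_1|>K,\qquad |l_2|>K/(2m). \tag{22}
$$

**Step 2: the bound with $K_3$.** Compare $\phi\equiv0$ with the odd function given by $\phi(l)=\pi\min\{1,(l-K)_+/K\}$ for $l\ge0$. The latter is $\pi/K$-Lipschitz. Hence, for a regular word,
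$$
|\Phi|\le\frac\pi K\Big(|l_1+l_2|+\sum_{i\ge3}|l_i|\Big)\le\frac\pi K\Big(|d|+2\sum_{i\ge3}|l_i|\Big).
$$
By (19) and $\sum l^2\mu(l)\le Cn$,
$$
\sum_{d,l_3,\dots,l_m}\lambda(d)\,\mu(l_3)\cdots\mu(l_m)\Big(|d|+2\sum_{i\ge3}|l_i|\Big)^2\le m^2C^mn^{3/2}.
$$
The count of Step 1, applied with (22), gives
$$
\sum_{\text{regular}}q\,\Phi^2\le Cn^{7/2}K^{-4\alpha-1}\le \frac C{C_1M}.
$$
By (21) and Step 1, the divergence between the two laws of $M$ curves is at most $1/2$ for suitable $C_1$ and $\eta$. Pinsker's inequality proves the first bound.

**Step 3: comparison with parity checks.** For the second bound, let $\phi_*$ and the $\phi(l)$, $K<l\le2K$, be independent and uniform on $\{0,\pi\}$. Then $e^{\mathrm i\Phi(\mathbf u)}=\pm1$. We follow the channel comparison form of the information-percolation method of Polyanskiy and Wu [12]; see also [13]. Here (21) supplies the comparison.

Every remaining word has $k\ne0$ or a letter of modulus above $K$. Hence
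$$
\sum_{\mathbf u} q(\mathbf u)\le C(\delta^2+nK^{1-2\alpha})\le1/(2C_0)
$$
for suitable $C_1$ and $\eta$. Define an artificial observation $Y^\sharp$ as follows. Independently of $\phi$, draw the word $\mathbf u$ with probability $2C_0q(\mathbf u)$, and reveal $\mathbf u$ and $e^{\mathrm i\Phi(\mathbf u)}$. With the remaining probability, reveal nothing.

Two laws on $\{\pm1\}$ whose means differ by $x$ have Kullback–Leibler divergence at least $x^2/2$. So (21) gives
$$
\mathrm{KL}(P_\Pi\|P_{\Pi'})\le\mathrm{KL}(P^\sharp_\Pi\|P^\sharp_{\Pi'})\qquad\text{for all }\Pi,\Pi' .
$$

Let $V$ be any collection of observations independent of $(Y,Y^\sharp)$ given $\phi$. Apply the last inequality to the conditional laws of $\phi$ given $(\phi_*,V)$ and given $V$, and average. In terms of mutual information, this gives $I(\phi_*;Y\mid V)\le I(\phi_*;Y^\sharp\mid V)$. Replacing the curves one at a time, we obtain
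$$
I(\phi_*;\text{the }M\text{ curves})\le I(\phi_*;Y^\sharp_1,\dots,Y^\sharp_M). \tag{23}
$$

**Step 4: percolation.** Put
$$
z=Mn^{5/2}K^{-4\alpha}=(K_2/K)^{4\alpha}\le C_1^{-4\alpha}.
$$
By the count of Step 1 with a third distinguished letter, the regular words having at least three letters of modulus above $K$ have total weight at most
$$
Cn^{7/2}K^{2-6\alpha}=\frac{Cz}M\,nK^{2-2\alpha}\le\frac{Cz}M .
$$

Any other regular word reveals $e^{\mathrm i\phi(x)}e^{\mathrm i\phi(y)}$, where $x=|l_1|$ and $y=|l_2|$. Call it a *link* between $x$ and $y$. By the last display and Step 1, all the words drawn are links with probability as close to one as we wish.

By (22), the total weight of the links between $x$ and $y$ is at most
$$
Cn^2K^{-4\alpha}\sum_{m\ge2}\frac{m^{2\alpha+2}}{m!}\sum_{\pm}(\lambda*\mu^{*(m-2)})(x\pm y)\le Cn^2K^{-4\alpha}\,\Gamma(x-y).
$$
We used $m^{2\alpha+2}/m!\le C2^{m-2}/(m-2)!$, then (9), then $\Gamma(x+y)\le\Gamma(x-y)$. Since $\|\Gamma\|_1\asymp\sqrt n$, the expected number of links drawn between $x$ and $y$ is at most $Cz\,\Gamma(x-y)/\|\Gamma\|_1$.

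Let $\Sigma_p$ be the sum of $p$ independent steps with law $\Gamma/\|\Gamma\|_1$. The edges of a self-avoiding path must come from distinct draws. A path from $[1,K]$ to $(2K,\infty)$ with total displacement $x$ has at most $(x-K)_+$ possible starting points. By a union bound, the probability that the links contain such a path is at most
$$
\sum_{p\ge1}(Cz)^p\,\mathbb E(\Sigma_p-K)_+ . \tag{24}
$$

The two terms of $\Gamma$ express the step law as a mixture. A step can thus be written $\xi'+\xi''$, where $\xi'$ is symmetric and sub-Gaussian with variance proxy $Cn$, and $\mathbb P(\xi''=d)\le Cn|d|^{-4}$ for $d\ne0$. It follows that
$$
\mathbb E(\Sigma_p-K)_+\le\mathbb E\Big(\sum_{i\le p}\xi'_i-\frac K2\Big)_++p\,\mathbb E\Big(\xi''-\frac K{2p}\Big)_+
\le C\sqrt{pn}\,e^{-cK^2/(pn)}+\frac{Cp^3n}{K^2}.
$$
For small $z$, (24) is therefore at most
$$
\sum_{p\ge1}z^{2p/3}\big(\sqrt n\,e^{-cK^2/(pn)}+1\big).
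$$

For $C_1\ge4$ we have $K/K_2\ge e+\sqrt n/K_2$. Together with $K\ge C_1T$, this gives $K\sqrt{\log(1/z)/n}\ge C_1\log n$. By the inequality of arithmetic and geometric means, for large $C_1$,
$$
z^{p/3}e^{-cK^2/(pn)}\le\exp\Big(-c'K\sqrt{\log(1/z)/n}\Big)\le n^{-1/2}.
$$
Hence (24) is at most $2\sum_{p\ge1}z^{p/3}$, which is as small as we wish.

Thus, with probability at least $1/2$, only links are drawn and they do not connect $[1,K]$ to $(2K,\infty)$. On this event, exchange the values $0$ and $\pi$ of $\phi$ on $(2K,\infty)$ and at every frequency connected to that half-line. This preserves the prior and all the revealed signs, and it changes $\phi_*$. So $\phi_*$ is still uniform given the artificial observations.

By (23), the mutual information between $\phi_*$ and the curves is at most $\frac12\log2$. By Fano's inequality, every test for $\phi_*$ errs with probability at least $1/10$. This proves the second bound. ∎
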